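# Optimal Denoising of Matrix- and Tensor-Variate Factor Time Series under Prominent Noise of Any Rank, Strength and Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately dynamic factors can be recovered from a matrix or tensor time series that also carries a prominent white noise and a serially correlated idiosyncratic term. The white noise has a $k_1\times\cdots\times k_d$ factor structure with unrestricted loadings. Their ranks may grow, their singular values may have any sizes, and their column spaces may overlap those of the factor loadings. Let $\ell^*$ be the error of an oracle who knows all parameters. Under a condition on $\ell^*$ alone, we construct a polynomial-time procedure with error of order $\ell^*+(k_1+\cdots+k_d)/T$, and we prove that this rate is minimax optimal. Thus $k_1\cdots k_d$ noise factors can be removed using on the order of $k_1+\cdots+k_d$ observations. A variant based on exhaustive search needs no condition on $\ell^*$ once $T$ exceeds the sum of the dimensions. The main tool is a harmonic mode covariance, which measures the noise without being contaminated by the signal, however strong the signal is.

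**Keywords:** Denoising, Factor model, Matrix time series, Minimax rate, Multilinear projection, Tensor time series

## 1 Introduction

Many economic and environmental data sets record a matrix or a higher-order array at each date. A long tradition, going back to Box and Tiao (1977), summarizes multivariate series by the few linear combinations that carry their serial dependence. Lam, Yao and Bathia (2011) developed this approach in high dimensions. Wang, Liu and Chen (2019) extended it to matrices, and Chen, Yang and Zhang (2022) to tensors. Han et al. (2024) obtained optimal rates for the loadings by iterative projection, with bounds that grow with the largest eigenvalue of the noise covariance.

However, the largest components of a data set are often unpredictable. Gao and Tsay (2023), referred to below as GT, therefore proposed the model

$$Y_t=A_1F_tA_2'+L_1\xi_tL_2'+\eta_t,\qquad t=1,\dots,T. \tag{1.1}$$

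Here $Y_t$ is $p_1\times p_2$, $F_t$ is a small matrix of dynamic factors, $\xi_t$ is a $k_1\times k_2$ white noise with diverging loadings, and $\eta_t$ has bounded covariance. GT recover $F_t$ by a two-way projection. Their theory requires that

- $k_1$ and $k_2$ are fixed;
- all singular values of $L_i$ have the same order $p_i^{(1-\delta_2)/2}$, and $(p_1p_2)^{2\delta_2}=o(T)$;
- the factor loadings are separated from the noise loadings on both sides.

They outline the case of serially correlated $\eta_t$ and leave it for future work.

The goal of this paper is to answer the question behind that work: when can the factors be separated from the noise, and at what cost? An oracle who knows all parameters makes some error $\ell^*$. We show that the additional cost of not knowing them is of order

$$(k_1+k_2)/T,$$

up to a constant factor on $\ell^*$. None of the three requirements is needed, and $\eta_t$ may be serially correlated. For arrays of order $d$ the cost is $(k_1+\cdots+k_d)/T$. The noise can thus have far more factors than there are observations.

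The difficulty is that the noise must be learned from data that contain the signal, and either may dominate the other by an arbitrary amount. The usual row and column covariances add up the covariances of slices of the data, so a strong signal contaminates them. We add blocks of an *inverse* covariance instead. The result is bounded above by the covariance of every unit combination of the slices. One such combination contains no signal, and we never have to find it. This gives a whitening transformation that leaves only $O(k_1+\cdots+k_d)$ strong directions. Serial dependence then identifies the factors among them.

Our results differ from three related lines of work.

First, Gao and Tsay (2022) treat vector series with finitely many diverging noise eigenvalues, and Qiao et al. (2025) weight autocovariances by leading principal components. Wouters and Diks (2026) characterize the optimal denoising projection for a vector series and estimate it at the parametric rate. Without array structure, each noise factor costs order $1/T$; see Remark 2.

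Second, a Kronecker product plus the identity is a model for radar clutter (Greenewald, Zelnio and Hero, 2016). There the signal direction is given, and the clutter is treated as having low rank.

Third, Franks et al. (2021) estimate a single Kronecker product covariance without conditioning assumptions. Tsiligkaridis and Hero (2013) and Puchkin and Rakhuba (2024) estimate sums of Kronecker products in Frobenius norm. That norm does not control the low-variance directions on which denoising depends.

Section 2 gives the model and the procedure, Section 3 the theory, and Section 4 some concluding remarks. All proofs are in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. For numbers or symmetric matrices, $M\lesssim \tilde M$ means $M\preceq C\tilde M$, and $\asymp$ means that both inequalities hold. The $j$-th largest eigenvalue is $\lambda_j(M)$, taken as zero if $j$ exceeds the dimension. The matrix $M\wedge t$ is obtained by replacing each eigenvalue above $t$ by $t$. A subspace is identified with a matrix of orthonormal basis vectors. The rank of a tensor is the least number of product tensors that sum to it. Spectral densities are normalized so that a white noise has density equal to its covariance.

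## 2 Models and Methodology

### 2.1 Setting

Fix $d\ge2$ and let $y_t\in\mathbb R^{p_1}\otimes\cdots\otimes\mathbb R^{p_d}$ be the vectorized observation. We consider

$$y_t=Af_t+(L_1\otimes\cdots\otimes L_d)\xi_t+\eta_t. \tag{2.1}$$

The factor $f_t$ has dimension $r\le r_0$ and identity covariance. The columns of $A$ lie in $\mathcal A_1\otimes\cdots\otimes\mathcal A_d$ for some subspaces $\mathcal A_i$ of dimension at most $r_0$. This includes (1.1) and the Tucker and CP factor models. Each $L_i$ is an arbitrary $p_i\times k_i$ matrix, with $k_i\ge1$. Put

$$\Phi_i=L_iL_i',\quad k=\sum_i k_i,\quad p=\sum_i p_i,\quad N=\prod_i p_i,\quad p_*=\max_i N/p_i .$$

For matrices, $p_*=\max(p_1,p_2)$. Let $\Omega=\mathrm{Cov}(y_t)$, and let $\Sigma=\Omega-AA'$ be the total noise covariance.

A *denoiser* is a measurable map $\varphi:\mathbb R^N\to\mathbb R^r$. Factors are identified only up to a linear transformation, so we use the loss

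$$\ell(\varphi)=\min_{H\in\mathbb R^{r\times r}}E\|f_t-H\varphi(y_t)\|^2\in[0,r].$$

An estimated $\varphi$ is held fixed in this expectation, so $\ell$ is an out-of-sample error. For a linear filter $\varphi(y)=W'y$ we write $\ell(W)$. In the Gaussian case the best denoiser is $W^*=\Omega^{-1}A$, with loss

$$\ell^*=\mathrm{tr}\,(I+A'\Sigma^{-1}A)^{-1}.$$

### 2.2 Estimation

#### 2.2.1 Arithmetic and Harmonic Mode Covariances

Given matrices $X_j$, $j\ne i$, apply $X_j'$ along each mode $j\neq i$ of $y_t$, and arrange the result as a $p_i\times m$ matrix $D_t$. The sample second-moment matrix $\hat\Omega_D$ of $\mathrm{vec}(D_t)$ is an $m\times m$ array of $p_i\times p_i$ blocks. Define

$$G_i[X]=\sum_{a=1}^m(\hat\Omega_D)_{aa},\qquad H_i[X]=\Big\{\sum_{a=1}^m(\hat\Omega_D^{-1})_{aa}\Big\}^{-1}.$$

The first is the usual covariance of projected data. The second is a harmonic version, in the spirit of the parallel sum of Anderson and Duffin (1969).

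Let $v\in\mathbb R^m$ be a unit vector and $J=v\otimes I$. Then $H_i[X]^{-1}\succeq J'\hat\Omega_D^{-1}J\succeq(J'\hat\Omega_DJ)^{-1}$. Hence

$$H_i[X]\preceq\text{the sample second-moment matrix of }D_tv,\quad\text{for every unit }v. \tag{2.2}$$

If some $X_j$ has $r_0+1$ columns, one of the series $D_tv$ contains no signal.

#### 2.2.2 Sample Estimation

Let $n=\lfloor T/8\rfloor$ and $\rho=1+p/n$, and cut the sample into eight consecutive blocks of length $n$. Steps 1–4 use blocks 1, 3, 5 and 8, respectively. The procedure needs $r_0$ and the constants $h_0,K$ of Section 3, which determine a threshold constant $C_0$. It does not need the $k_i$.

**Step 1 (compression).** We build subspaces $X_i\subset U_i\subset\mathbb R^{p_i}$, starting from zero, in three sweeps over $i=1,\dots,d$.

- In sweep 0, take $G=G_i[I]$ and $\sigma=\sigma_0:=p_*$.
- In sweeps 1 and 2, take $G=G_i[X]$ with the current $X_j$, and $\sigma=\rho$.

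Each time, add the leading $\min(r_0+1,p_i)$ eigenvectors of $G$ to both $X_i$ and $U_i$. Also add to $U_i$ every eigenvector with eigenvalue above $C_0\sigma$. The *core* series is $y_t^c=(U_1\otimes\cdots\otimes U_d)'y_t$, with dimensions $q_i=\dim U_i$. Steps 2 and 3 work in its coordinates.

**Step 2 (harmonic whitening).** Put $s=2r_0+1$ and $M^\flat=M\wedge\lambda_s(M)$. Call an eigenvector $x$ of $M$ *normalized* if $x'Mx=1$. Choose a column $z_l$ of each $X_l$, and choose a set $\mathcal P$ of pairs $i<j$, possibly empty. For each pair in $\mathcal P$, proceed as follows.

(a) Choose $r_0+1$ of the $s$ leading normalized eigenvectors of $G_j[z]$, and collect them in $Z_j$. For each $l\ne j$, let $H_l$ be the harmonic covariance of mode $l$, computed with $Z_j$ in mode $j$ and the $z$'s in the remaining modes.

(b) Let $Z_i$ hold the $r_0+1$ leading normalized eigenvectors of $H_i$. Let $H_j$ be the harmonic covariance of mode $j$, computed with $Z_i$ in mode $i$ and the $z$'s in the remaining modes.

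(c) Let $S_{ij}$ be the Kronecker product having $H_i^\flat$ in mode $i$, $H_j^\flat$ in mode $j$, and $H_l$ in each other mode $l$.

Set $S=I+\sum_{(i,j)\in\mathcal P}S_{ij}$. Run through all the choices, discarding those for which a quantity is undefined. The resulting list of matrices $S$ has length bounded in terms of $d$ and $r_0$.

**Step 3 (principal components).** Let $q=(3r_0)^{d-1}\sum_iq_i$. For each $S$, take the span of the $q$ leading principal directions of $S^{-1/2}y_t^c$, or of all of them if there are fewer. Multiply it by $S^{-1/2}$ to obtain a space of filters $\mathcal V_S$. Let $V$ be the sum of these spaces, viewed in $\mathbb R^N$.

**Step 4 (canonical analysis).** Let $\hat\Omega_h=n^{-1}\sum_tV'y_ty_{t-h}'V$, and let $\hat R=(\hat\Omega_0+\tau I)^{-1/2}$ with $\tau=8K^{3/2}h_0^{1/2}$. Form

$$\hat M=[\hat R\hat\Omega_1\hat R,\dots,\hat R\hat\Omega_{h_0}\hat R].$$

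Let $\hat U$ hold its $r$ leading left singular vectors, and set $\hat W=V\hat R\hat U$. (Set $\hat W=0$ if this is undefined.) Estimate $r$ by the number $\hat r$ of singular values of $\hat M$ above $1/(4\sqrt K)$.

The procedure uses a bounded number of eigendecompositions, so it runs in polynomial time in exact arithmetic. Step 1 adapts the iterative projections of Yu et al. (2022), Han et al. (2024) and GT. Steps 3 and 4 combine principal components with the analysis of Box and Tiao (1977). Step 2 is the new ingredient. It alternates between modes like the flip-flop algorithm of Dutilleul (1999), but with harmonic covariances.

#### 2.2.3 A Search Variant

For very weak factors we make two changes.

In Step 1, omit sweep 0 and start from subspaces $U_i=X_i$ of dimension at most $r_0+1$. Choose them to minimize $\nu$, the largest sample second moment of $(x_1\otimes\cdots\otimes x_d)'y_t$ over unit vectors $x_l$ such that some $x_i$ is orthogonal to the final $U_i$.

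In Step 3, consider the spaces

$$\mathcal T=\sum_{l=1}^d\mathcal B_1\otimes\cdots\otimes\mathcal B_{l-1}\otimes\mathbb R^{q_l}\otimes\mathcal B_{l+1}\otimes\cdots\otimes\mathcal B_d,\qquad\dim\mathcal B_l\le3r_0. \tag{2.3}$$

They have dimension at most $q$, and their elements have rank at most $s_1=d(3r_0)^{d-1}$. Choose $\hat{\mathcal T}$ to minimize

$$\sup\Big\{n^{-1}\sum_t(w'y^c_t)^2:\ w\perp\mathcal T,\ w'Sw=1,\ \mathrm{rank}(Sw)\le2s_1\Big\},$$

and put $\mathcal V_S=S^{-1}\hat{\mathcal T}$. For measurability, both searches run over fixed countable dense sets and return the first element within 1 of the infimum.

## 3 Theoretical Properties

Fix $h_0\ge1$ and $K\ge16$. Constants $c,C>0$ depend only on $d,r_0,h_0,K$.

**Assumption 1.** The processes $f_t,\xi_t,\eta_t$ are independent, centered, stationary and Gaussian. The $\beta$-mixing coefficient of $(f_t,\eta_t)$ at lag $n$ is at most $K/T$.

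**Assumption 2.** The spectral density of $f_t$ is at most $KI$. Its autocovariances $\Gamma_h=\mathrm{Cov}(f_t,f_{t-h})$ satisfy $\sum_{h=1}^{h_0}\Gamma_h\Gamma_h'\succeq K^{-1}I$.

**Assumption 3.** The process $\xi_t$ is white, with $K^{-1}I\preceq\mathrm{Cov}(\xi_t)\preceq KI$. The process $\eta_t$ has covariance at least $K^{-1}I$ and spectral density at most $KI$.

Assumption 2 says that every combination of the factors is predictable. Assumption 3 allows both serial and cross-sectional correlation in $\eta_t$. If $\eta_t$ is white, the mixing condition concerns only the factors. It also holds for $T\gtrsim\log N$ when $f_t$ and the entries of $\eta_t$ are independent processes that mix at a common geometric rate. Nothing is assumed about the $L_i$.

We first observe that two-way projections do not suffice in this generality.

**Proposition 1.** *Let $d=2$, $p_1=p_2=m$ and $a>0$. There is a one-factor model satisfying Assumptions 1–3 with $\ell^*\le2/(a^2m)$, in which every filter $u'Y_tv$ has loss at least $1/(1+4a^2)$.*

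Thus two-way projections can be inconsistent even when all parameters are known. The procedure of Section 2.2.2 does not have this defect.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) If $\ell^*\le c/p_*$, then*

$$E\,\ell(\hat W)\le C\Big(\ell^*+\frac{k_1+\cdots+k_d}{T}\Big). \tag{3.1}$$

*If also $T\ge Ck$, then $P(\hat r\ne r)\le C/T$.*

*(ii) Suppose the entries of $\eta_t$ are i.i.d. $N(0,1)$ across positions and time, and $T\ge p+k_1\cdots k_d$. In sweep 0, use $G=G_i[I]-(N/p_i)I$ and $\sigma_0=\rho+\sqrt{N\log T/T}$. Then the conclusions of (i) hold whenever $\ell^*\le c/\sigma_0$.*

**Theorem 2.** *Under Assumptions 1–3, with no condition on $\ell^*$, the search variant satisfies*

$$E\,\ell(\hat W)\le C\Big\{\Big(1+\frac pT\Big)\ell^*+\frac kT\Big\}.$$

**Theorem 3.** *Let $1\le k_i<p_i$ and $0<\epsilon\le1$. For every procedure that turns $y_1,\dots,y_T$ into a denoiser $\hat\varphi$, linear or not, there is a one-factor model satisfying Assumptions 1–3 such that*

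$$\epsilon/4\le\ell^*\le\epsilon\qquad\text{and}\qquad E\,\ell(\hat\varphi)\ge\ell^*+c\min(1,k/T).$$

*The entries of $\xi_t$ and $\eta_t$ can be taken i.i.d. $N(0,1)$.*

Together, Theorems 2 and 3 show that the minimax risk over models with $\ell^*\le\epsilon$ is of order

$$\min\Big(1,\ \epsilon+\frac{k_1+\cdots+k_d}{T}\Big)$$

whenever $T\ge p$ or $\epsilon\le k/p$. Under the conditions of Theorem 1 it is attained in polynomial time.

**Remark 1.** (i) Consider the setting of GT, with $p_1\asymp p_2$ and factor strength parameter $\delta_1$. Their separation condition gives $\ell^*\asymp(p_1p_2)^{\delta_1-1}$. For $\delta_1<1/2$, Theorem 1(i) gives consistent factors and a consistent $\hat r$ as the dimensions grow, however slowly $T\to\infty$ and whatever the noise strength. Theorems 1(ii) and 2 cover weaker factors.

(ii) When factors and noise are both strong and are separated, the estimation term in the factor bound of GT is of smaller order than $1/T$ in squared error. Theorem 3 shows that no bound of that order holds without separation.

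(iii) Up to the logarithm, the strength $\sqrt{N/T}$ in Theorem 1(ii) is what Han et al. (2024) need for initialization when there is no prominent noise. They give evidence that it is necessary for polynomial-time methods.

**Remark 2.** The gain from a product to a sum comes from the array structure of the noise. If $L_1\otimes\cdots\otimes L_d$ is replaced by an arbitrary matrix with $k_1\cdots k_d$ columns, the proof of Theorem 3 applies with $m=k_1\cdots k_d$. It then gives the lower bound $c\min(1,k_1\cdots k_d/T)$.

## 4 Concluding Remarks

In the regimes covered above, the strength and orientation of prominent white noise affect the minimax rate only through the oracle error. Learning the noise costs the sum of its mode ranks divided by the sample size. Two questions remain open. The first is the exact rate when both $T<p$ and $\epsilon>k/p$. The second is whether (3.1) can be attained in polynomial time down to strength $\sqrt{N/T}$ without the extra conditions of Theorem 1(ii). The constants here are not optimized, and we have not studied the procedure numerically.

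## Appendix: Proofs

**Proof of Proposition 1.** Take $\xi_t,\eta_t$ with i.i.d. standard normal entries, and define $Y_t$ by

$$m^{i-j}Y_{ij,t}=af_t+m^{j-i}\xi_{ij,t}+m^{i-j}\eta_{ij,t}.$$

This has the form (1.1). Rescaling rows and columns preserves the rank of a filter, so we consider filters $B=(B_{ij})$ applied to the left side. The choice $B=I$ has signal-to-noise ratio $a^2m/2$, which bounds $\ell^*$.

For any $B$, the noise variance $v^2$ is at least $\|B\|_F^2$ and at least $m^2\sum_{i\ne j}B_{ij}^2$. If $B$ has rank one, then $|\mathrm{tr}B|\le\|B\|_F$. The Cauchy–Schwarz inequality then gives $|\sum_{ij}B_{ij}|\le2v$, so the signal-to-noise ratio is at most $4a^2$. $\square$

### A.1 Preliminaries

In the upper bounds we may assume $T\ge Ck$ with $C$ large, since the loss is at most $r_0$. By Assumption 1, the joint law of the data used in the four steps is within $3K/T$ in total variation of the product of its marginals. We may therefore treat the four blocks as independent, and analyze each step conditionally on the earlier ones.

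Write $\|w'u\|_n^2=n^{-1}\sum_t(w'u_t)^2$, with the sum over the current block. Assumption 3 gives $\Sigma\asymp\bigotimes_i\Phi_i+I$. Every linear image of $y_t$, or of $y_t-\eta_t$, has spectral density at most $K^2$ times its covariance. Splitting the oracle error into its signal and noise parts gives

$$\|I-W^{*\prime}A\|_F^2+\mathrm{tr}(W^{*\prime}\Sigma W^*)=\ell^*,\qquad\|W^*\|_F^2\le K\ell^*. \tag{A.1}$$

We use two classical results.

*Warren (1968).* If $J\ge D$, then $J$ real polynomials of degree at most $d$ in $D$ variables realize at most $(4edJ/D)^D$ sign patterns in $\{\pm1\}^J$.

*Wedin (1972).* Let $M_0$ have rank $r$, smallest nonzero singular value $\sigma_r$, and left and right singular vectors $U_0,V_0$. Suppose $\|E\|<\sigma_r/2$. Then the sine of the largest angle between $U_0$ and the leading $r$-dimensional left singular space of $M_0+E$ is at most $\max(\|EV_0\|,\|E'U_0\|)/(\sigma_r-\|E\|)$.

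**Lemma 1.** *Let $u_t$ be centered, stationary and Gaussian, with covariance $\Omega_u$ and spectral density at most $K^2\Omega_u$.*

*(a) Let $u_t$ be a tensor of order at most $d$ whose dimensions sum to $m$, and let $n\ge Cbm$. With probability at least $1-Ce^{-cn}$,*

$$\tfrac12w'\Omega_uw\le\|w'u\|_n^2\le\tfrac32w'\Omega_uw\quad\text{for all }w\text{ of rank at most }b.$$

*(b) Let $u_t\in\mathbb R^m$, $\Omega_u\preceq I$ and $x>0$. With probability at least $1-4e^{-x}$, the sample autocovariance at a given lag has operator-norm error at most $C\{\sqrt{(m+x)/n}+(m+x)/n\}$.*

*(c) With probability at least $1-Ce^{-n}$, we have $\|w'\eta\|_n^2\lesssim\rho$ for all unit product tensors $w$, and the matrices $G_i[I]$ computed from $\eta_t$ have norm $\lesssim p_*$.*

**Proof.** First let $\Omega_u\preceq I$, and let $\Delta$ be the error of a sample autocovariance. For a unit vector $v$, any $n$ consecutive values of $v'u_t$ have covariance at most $K^2I_n$. Polarization and Bernstein's inequality for weighted chi-squared sums give

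$$P\Big\{|v'\Delta w|>C\big(\sqrt{x/n}+x/n\big)\|v\|\|w\|\Big\}\le4e^{-x}. \tag{A.2}$$

A $1/4$-net of the sphere now proves (b).

For (a), standardize $u_t$ on the range of $\Omega_u$, and take $\Delta$ at lag zero. We must bound $v'\Delta v$ on the set $\mathcal D$ of unit vectors $\Omega_u^{1/2}w$ with $\mathrm{rank}(w)\le b$. This set lies in the image of a polynomial map of degree at most $d$ in $D=bm$ variables.

We bound its entropy by the random separation argument of Dudley (1978). Take $M$ points of $\mathcal D$ at mutual distance at least $\varepsilon$, where $\varepsilon\le1$. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. Hence some $J=D+\lceil2\pi\varepsilon^{-1}\log M\rceil$ hyperplanes give the points distinct strict sign patterns. Warren's bound yields $M\le(4edJ/D)^D$, and therefore $\log M\le CD\log(2/\varepsilon)$. This bound does not depend on $\Omega_u$.

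Using $2^{-j}$-nets, write each $v\in\mathcal D$ as $\sum_{j\ge0}v_j$. Here $\|v_j\|\le3\cdot2^{-j}$, and $v_j$ ranges over at most $e^{CD(j+1)}$ values. Apply (A.2) to all pairs $(v_j,v_l)$ with $x=C'D(j+l+1)+c'n$, where $C'$ is large and $c'$ is small. Summing over $j,l$ gives

$$\sup_{v\in\mathcal D}|v'\Delta v|\le C\big(\sqrt{D/n}+D/n+\sqrt{c'}\big)\le1/2$$

with the stated probability.

For (c), the array of all $\eta_t$ in the block has covariance at most $KI$. On a product of unit spheres, a multilinear form of order $j$ is at most twice its maximum over $1/(2j)$-nets. By the Gaussian tail bound, its supremum is at most $C(n+\text{sum of the dimensions})^{1/2}$, except with probability $2e^{-n}$. Apply this with dimensions $(p_1,\dots,p_d,n)$ and with dimensions $(p_i,nN/p_i)$, noting that $p_i\le p_*$. $\square$

**Lemma 2.** *(a) If $0\preceq M\preceq B$ and $M\preceq tI$, then $M\preceq2(B\wedge t)$.*

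*(b) Let $\Lambda,\Phi\succeq0$, $\mathrm{rank}(\Lambda)\le r_0$, $a\ge0$ and $\sigma>0$. Suppose*

$$c(\Lambda+a\Phi)-C\sigma I\preceq G\preceq C(\Lambda+a\Phi+\sigma I). \tag{A.3}$$

*Let $X$ be spanned by the leading $r_0+1$ eigenvectors of $G$, or by all of them if there are fewer. There are constants $C_1$ and $C_0\ge C$ such that*

- *if $a\|\Phi\|\ge C_1\sigma$, then $\|X'\Phi X\|\gtrsim\|\Phi\|$;*
- *if $a\|\Phi\|<C_1\sigma$, then $\lambda_{r_0+1}(G)\le C_0\sigma$.*

**Proof.** (a) Split $v=v_1+v_2$ according to the eigenvalues of $B$ that are above $t$ and at most $t$. Then $v'Mv\le2t\|v_1\|^2+2v_2'Bv_2=2v'(B\wedge t)v$.

(b) The second alternative follows from Weyl's inequality, with $C_0=C(C_1+1)$. For the first, we may assume $\dim X=r_0+1$. Then $X$ contains a unit vector in the kernel of $\Lambda$, so $\lambda_{r_0+1}(G)\le C(a\|X'\Phi X\|+\sigma)$. By the lower bound in (A.3), the compression of $a\Phi$ to $X^\perp$ has norm $\lesssim a\|X'\Phi X\|+\sigma$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Thus $a\|\Phi\|\lesssim a\|X'\Phi X\|+\sigma$, and we take $C_1$ large. $\square$

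### A.2 The Four Steps

Let $\ell_c^*$ and $\ell_V^*$ be the oracle errors of the series $y_t^c$ and $V'y_t$.

**Lemma 3 (compression).** *Under the conditions of Theorem 1 or Theorem 2, with probability at least $1-C/T$,*

$$q_i\le3(k_i+r_0),\qquad\|U_i'\Phi_iU_i\|\lesssim\|X_i'\Phi_iX_i\|,\qquad\ell_c^*\lesssim\rho\ell^*.$$

**Proof.** The series $y_t-\eta_t$ lies in $\bigotimes_i(\mathcal A_i+\mathrm{col}\,L_i)$, whose dimensions sum to at most $k+dr_0$. Apply Lemma 1(a) to it with $b=1$, and apply Lemma 1(c). Each $x'G_i[X]x$ is a sum of sample second moments along product tensors. Hence every $G$ of Step 1 satisfies (A.3), with

$$\Phi=\Phi_i,\qquad a=\prod_{j\ne i}\mathrm{tr}(X_j'\Phi_jX_j).$$

Here $\Lambda$ is the population contribution of the signal, whose range lies in $\mathcal A_i$, and in sweep 0 we read $X_j=I$. The bounds hold simultaneously for all $X_j$ of dimension at most $3(r_0+1)$, so these subspaces may depend on the data. We take $C_0$ from Lemma 2(b).

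The centered matrix of Theorem 1(ii) needs a separate check. Unfold the block along mode $i$ as $\mathbf S+\mathbf E$, where $\mathbf E$ comes from $\eta_t$ and has $M=nN/p_i$ columns. Let $\Pi$ project onto the row space of $\mathbf S$. Then

$$nG=(\mathbf S+\mathbf E\Pi)(\mathbf S+\mathbf E\Pi)'-\mathbf E\Pi\mathbf E'+(\mathbf E\mathbf E'-MI).$$

The projection $\Pi$ is independent of $\mathbf E$ and has rank at most $p_i$. By Lemma 1(b) for i.i.d. vectors, $\|\mathbf E\Pi\|^2$ and $\|\mathbf E\mathbf E'-MI\|$ are both $\lesssim n\sigma_0$, with probability at least $1-C/T$. So (A.3) holds here too.

By (A.3), at most $k_i+r_0$ eigenvalues of $G$ exceed $C_0\sigma$. This bounds $q_i$. If the first alternative of Lemma 2(b) ever occurs in mode $i$, then $\|X_i'\Phi_iX_i\|\gtrsim\|\Phi_i\|$. Otherwise $U_i=X_i$. This proves the second claim.

For the third claim, let $P$ project onto $\bigotimes_i U_i$, and let $Q_i$ project mode $i$ onto $U_i^\perp$. Note that $I-P\preceq\sum_iQ_i$.

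*The procedure of Theorem 1.* In sweep 0, $x'Gx\le C_0\sigma_0$ for every unit $x\perp U_i$. Since $\mathrm{rank}(\Lambda)\le r_0$, (A.3) gives $\|Q_iA\|_F^2\lesssim\sigma_0$. Therefore

$$\|(I-P)A\|_F^2\lesssim\sigma_0. \tag{A.4}$$

Let $X_i^0$ be the value of $X_i$ after sweep 0. We distinguish two cases.

Suppose first that $\prod_i\|X_i^{0\prime}\Phi_iX_i^0\|\ge C_1\rho$. Then the first alternative of Lemma 2(b) holds throughout sweep 1. In sweep 2 we therefore have $a\gtrsim\prod_{j\ne i}\|\Phi_j\|$, and (A.3) gives $\|Q_i\bigotimes_jL_j\|^2\lesssim\rho$. Hence $\|(I-P)\Sigma(I-P)\|\lesssim\rho$. By (A.1), the filter $W=PW^*$ satisfies

$$\mathrm{tr}(W'\Sigma W)\lesssim\rho\ell^*. \tag{A.5}$$

Suppose next that the product is below $C_1\rho$. For the analysis only, replace $U_i$ by $X_i^0$ in every mode where the second alternative held in sweep 0, and redefine $P$ accordingly. The proof of (A.4) still applies. In the other modes, $\|\Phi_i\|\lesssim\|X_i^{0\prime}\Phi_iX_i^0\|$. Hence $\|P\Sigma P\|\lesssim\rho$, and (A.5) holds again.

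In both cases, (A.1) and (A.4) give $\|I-W'A\|\le C\sqrt{\sigma_0\ell^*}\le1/2$. So $(W'A)^{-1}W'y_t$ is a function of the core that estimates $f_t$ with error $\lesssim\rho\ell^*$.

*The search variant.* Consider the span of $\mathcal A_i$ and a leading eigenvector of $\Phi_i$. The search includes a start for which $\|X_i'x\|\ge\|x\|/2$ on this span, for every $i$. For that start, $a\gtrsim\prod_{j\ne i}\|\Phi_j\|$, and $\Lambda$ is at least a constant times its value for $X_j=I$. Thus (A.3) gives

$$\|Q_iA\|_F^2+\Big\|Q_i\bigotimes_jL_j\Big\|^2\lesssim\rho\quad\text{for all }i, \tag{A.6}$$

and so $\nu\lesssim\rho$. The selected start therefore also has $\nu\lesssim\rho$.

By Lemma 1(a,c), the population variance of $y_t-\eta_t$ is then $\lesssim\rho$ along every product tensor in the definition of $\nu$. This implies (A.6) for the selected subspaces. Indeed, the norm of a Kronecker product is attained at a product tensor, and the columns of $Q_iA$ lie in a space spanned by at most $r_0^d$ orthonormal product tensors of the required kind. Hence $\|(I-P)\Omega(I-P)\|\lesssim\rho$, and

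$$\ell(PW^*)\le2\ell^*+C\rho\|W^*\|_F^2\lesssim\rho\ell^*.\qquad\square$$

The core follows model (2.1). In Lemmas 4 and 5, the symbols $A,\mathcal A_i,\Phi_i,\Sigma,\Omega,W^*$ refer to the core, and we assume the conclusions of Lemma 3.

**Lemma 4 (whitening).** *With probability at least $1-Ce^{-cn}$, the list of Step 2 contains a matrix $S$ such that*

$$S\lesssim\Sigma,\qquad\Omega\lesssim S+R,\qquad0\preceq R\lesssim\Omega,$$

*where the range of $R$ lies in a space $\mathcal T$ of the form (2.3).*

**Proof.** If some $\Phi_l$ vanishes, take $S=I$ and $R=AA'$. Otherwise rescale so that $\|\Phi_l\|=1$ and $\Sigma\asymp\mu\bigotimes_l\Phi_l+I$. By Lemma 3, some choice of the $z_l$ has $z_l'\Phi_lz_l\asymp1$ for all $l$.

We work on the event of Lemma 1(a) for the core, with $b=r_0+1$. On this event, every matrix $\hat\Omega_D$ used in Step 2 lies between $1/2$ and $3/2$ times its population version.

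Put $t_l=\lambda_s(\Phi_l)\le1$. Let $\mathcal P$ consist of the pairs with $\mu t_it_j\ge C_2$, where $C_2\ge1$ is a large constant. Fix such a pair, and set

$$\varepsilon_i=1/(\mu t_i)\le t_j,\qquad\varepsilon_j=1/(\mu t_j)\le t_i.$$

*Choice of $Z_j$.* We have $G_j[z]\asymp\Lambda+\mu\Phi_j+I$, with $\mathrm{rank}(\Lambda)\le r_0$. Let $B$ hold its $s$ leading normalized eigenvectors. Then $\|B\|^2\lesssim\varepsilon_j\le1/C_2$. For large $C_2$ it follows that $B'(\Lambda+\mu\Phi_j)B\asymp I_s$.

Thus $\mu B'\Phi_jB$ has bounded norm, and at least $s-r_0=r_0+1$ of its eigenvalues are bounded below. The sum of its principal minors of order $r_0+1$ is the corresponding elementary symmetric function of its eigenvalues. So one such minor is bounded below. The columns belonging to that minor satisfy

$$\mu Z_j'\Phi_jZ_j\asymp I,\qquad\|Z_j\|^2\lesssim\varepsilon_j.$$

*The harmonic covariances.* Let $l\ne j$. The matrix $\hat\Omega_D$ that defines $H_l$ satisfies

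$$\hat\Omega_D\asymp(\text{signal covariance})+I\otimes\Phi_l+Z_j'Z_j\otimes I.$$

In particular, $\hat\Omega_D\gtrsim I\otimes(\Phi_l+\zeta I)$ for some $\zeta>0$. Inverting, summing the diagonal blocks and inverting again gives $H_l\gtrsim\Phi_l$.

Since $Z_j$ has $r_0+1$ columns, there is a unit vector $v$ with $Z_jv\perp\mathcal A_j$. The series $D_tv$ contains no signal. Therefore (2.2) gives

$$\Phi_l\lesssim H_l\lesssim\Phi_l+\varepsilon_jI,\qquad l\ne j. \tag{A.7}$$

It follows that $\|Z_i\|^2\lesssim1/t_i$. We also have $Z_i'H_iZ_i=I$ and $\varepsilon_j/t_i\le1/C_2$, so (A.7) gives $Z_i'\Phi_iZ_i\asymp I$. Repeating the argument with $Z_i$ yields

$$\Phi_j\lesssim H_j/\mu\lesssim\Phi_j+\varepsilon_iI. \tag{A.8}$$

*Capping.* By (A.7) and (A.8), $\lambda_s(H_i)\asymp t_i$ and $\lambda_s(H_j)\asymp\mu t_j$. Applying Lemma 2(a) in both directions, we obtain

$$\Phi_i^\flat\lesssim H_i^\flat\lesssim\Phi_i^\flat+\varepsilon_jI,\qquad\Phi_j^\flat\lesssim H_j^\flat/\mu\lesssim\Phi_j^\flat+\varepsilon_iI.$$

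Let $\Psi_{ij}$ be $\mu\bigotimes_l\Phi_l$ with $\Phi_i,\Phi_j$ replaced by $\Phi_i^\flat,\Phi_j^\flat$. The lower bounds give $\Psi_{ij}\lesssim S_{ij}$.

Now expand the Kronecker product of the upper bounds. Every factor has norm at most 1. The factors in modes $i$ and $j$ have norms at most $t_i$ and $t_j$. So a term containing $\varepsilon_j$ has norm at most $\mu\varepsilon_jt_j=1$, and a term containing $\varepsilon_i$ has norm at most $\mu\varepsilon_it_i=1$. Hence

$$\Psi_{ij}\lesssim S_{ij}\lesssim\Psi_{ij}+I\lesssim\Sigma.$$

Summing over $\mathcal P$ gives $S\lesssim\Sigma$. Pairs outside $\mathcal P$ have $\|\Psi_{ij}\|<C_2$. So $\Psi_{ij}\lesssim S$ for every pair.

*The remainder.* Write $\Phi_l=\Phi_l^\flat+\Phi_l^\sharp$, where $\Phi_l^\sharp\succeq0$ has rank at most $2r_0$, and expand $\mu\bigotimes_l\Phi_l$. A term with two or more $\flat$ factors is dominated by some $\Psi_{ij}$. Let $R_0$ be the sum of the other terms, and put $R=R_0+AA'$. Then $\Omega\lesssim S+R$ and $R\lesssim\Omega$. The range of $R$ lies in the space (2.3) with $\mathcal B_l=\mathcal A_l+\mathrm{col}\,\Phi_l^\sharp$. $\square$

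**Lemma 5 (reduction).** *Let $N_c=\prod_iq_i$. Put $\gamma=1+N_c/n$ for the procedure of Theorem 1, and $\gamma=1$ for the search variant. With probability at least $1-Ce^{-cn}$, we have $\dim V\lesssim k$ and $\ell_V^*\lesssim\gamma\ell_c^*$.*

**Proof.** The dimension bound holds because the list has bounded length and $q\lesssim k$. Take $S$ from Lemma 4. We claim that

$$w'\Omega w\lesssim\gamma\,w'Sw\quad\text{whenever }Sw\perp\mathcal V_S. \tag{A.9}$$

Given this, let $W$ be the projection of the columns of $W^*$ onto $\mathcal V_S$ in the inner product defined by $S$. By (A.1) and $S\lesssim\Sigma$,

$$\ell(W)\le2\ell_c^*+C\gamma\,\mathrm{tr}(W^{*\prime}SW^*)\lesssim\gamma\ell_c^*,$$

which proves the lemma.

*Principal components.* The covariance $\tilde\Omega$ of $u_t=S^{-1/2}y_t^c$ satisfies $\lambda_{q+1}(\tilde\Omega)\lesssim1$. Split a vector as $v=v_1+v_2$, where $v_1$ lies in the leading $q$-dimensional eigenspace of $\tilde\Omega$ and $v_2$ is orthogonal to it. Lemma 1 gives, for all $v$,

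$$v_1'\tilde\Omega v_1\le2\|v_1'u\|_n^2,\qquad\|v_2'u\|_n^2\lesssim\gamma\|v_2\|^2.$$

By the second bound and the min-max principle, the $(q+1)$-th sample eigenvalue is $\lesssim\gamma$. If a unit vector $v$ is orthogonal to the $q$ leading sample eigenvectors, then

$$v'\tilde\Omega v\lesssim\|v_1'u\|_n^2+1\lesssim\|v'u\|_n^2+\|v_2'u\|_n^2+1\lesssim\gamma.$$

This is (A.9) with $v=S^{1/2}w$.

*Search variant.* Apply Lemma 1(a) to $S^{-1}y_t^c$ with $b=2s_1$. It shows that $\|w'y^c\|_n^2\asymp w'\Omega w$ whenever $\mathrm{rank}(Sw)\le2s_1$. For the space $\mathcal T$ of Lemma 4, $w'\Omega w\lesssim w'Sw$ on $\mathcal T^\perp$. By continuity the same is true for nearby spaces. So the criterion at $\hat{\mathcal T}$ is bounded.

Let $w$ maximize $w'Rw$ subject to $w\perp\hat{\mathcal T}$ and $w'Sw=1$. If the maximum is positive, the Lagrange condition gives $Sw\in\mathcal T+\hat{\mathcal T}$. Then $\mathrm{rank}(Sw)\le2s_1$, so $w'Rw\lesssim w'\Omega w\lesssim1$. Since $\Omega\lesssim S+R$, (A.9) follows. $\square$

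**Lemma 6 (canonical analysis).** *For a fixed $V$ of dimension $\lesssim k$, we have $E\,\ell(\hat W)\lesssim\ell_V^*+k/n$. If $\ell_V^*+k/n\le c$, then $P(\hat r\ne r)\le Ce^{-cn}$.*

**Proof.** Let $\Omega_h$ be the autocovariances of $V'y_t$. Put $D=(\Omega_0+\tau I)^{-1/2}$ and $B=DV'A$. The number $\lambda=\mathrm{tr}(I-B'B)$ is the oracle error after independent noise of covariance $\tau I$ is added to $V'y_t$. Since the original noise covariance is at least $K^{-1}I$, we have $\lambda\le(1+K\tau)\ell_V^*$.

Let $\delta=\max_{0\le h\le h_0}\|D(\hat\Omega_h-\Omega_h)D\|$. Lemma 1(b) gives $E\delta^2\lesssim k/n$. So it suffices to prove $\ell(\hat W)\lesssim\lambda+\delta^2$, and we may assume that $\lambda\le1/2$ and $\delta$ is small.

Write $D\Omega_hD=B\Gamma_hB'+E_h$, where $E_h$ comes from $\eta_t$. Then $\|E_h\|\le K/\tau$. For a unit vector $u\in\mathrm{col}\,B$, we have $\tau\|Du\|^2\le u'(I-BB')u\le\lambda$. Hence

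$$\max(\|E_hu\|,\|E_h'u\|)\le(K/\tau)\sqrt\lambda. \tag{A.10}$$

Let $M_0=[B\Gamma_1B',\dots,B\Gamma_{h_0}B']$. Assumption 2 and $B'B\succeq I/2$ give $M_0M_0'\succeq BB'/(2K)$. So $M_0$ has rank $r$, and its $r$-th singular value is at least $1/(2\sqrt K)$. Its left singular vectors span $\mathrm{col}\,B$, and each block of a right singular vector lies in $\mathrm{col}\,B$. By the choice of $\tau$, $\|[E_1,\dots,E_{h_0}]\|\le1/(8\sqrt K)$.

We can write $\hat R=D(I+\Delta)^{-1/2}Q$, with $\|\Delta\|\le\delta$ and $Q$ orthogonal. The matrix $Q$ affects neither the singular values of $\hat M$ nor the column space of $\hat W$. After removing it,

$$\hat M=M_0+[E_1,\dots,E_{h_0}]+O(\delta).$$

Weyl's inequality gives $\hat r=r$ for small $\delta$. With Lemma 1(b), this proves the second assertion.

By Wedin's theorem and (A.10), the column space of $D^{-1}V'\hat W$ is within angle $O(\sqrt\lambda+\delta)$ of $\mathrm{col}\,B$. Let $\Pi$ project onto that column space. Adding independent noise cannot decrease the loss of a filter, so

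$$\ell(\hat W)\le r-\|\Pi B\|_F^2=\lambda+\|(I-\Pi)B\|_F^2\lesssim\lambda+\delta^2.\qquad\square$$

### A.3 Proofs of the Theorems

**Proof of Theorem 1.** By Lemmas 3–5, with probability at least $1-C/T$,

$$\ell_V^*\lesssim(1+p/n)(1+N_c/n)\,\ell^*.$$

In part (ii), both factors in parentheses are bounded, because $N_c\lesssim k_1\cdots k_d$.

In part (i), label the modes so that $p_1$ is largest. Since $q_i\le p_i$ and $q_i\lesssim k$,

$$p\lesssim p_*,\qquad N_c\le q_1N/p_1\lesssim kp_*,\qquad pN_c\lesssim q_1q_2N/p_2\lesssim k^2p_*.$$

Using $p_*\ell^*\le c$ and $k\le n$, we get $\ell_V^*\lesssim\ell^*+k/n$. Lemma 6 now gives both conclusions, in both parts. $\square$

**Proof of Theorem 2.** By Lemmas 3–5, $\ell_V^*\lesssim\rho\ell^*$ with probability at least $1-C/T$. Apply Lemma 6. $\square$

**Proof of Theorem 3.** Label the modes so that $m=k_1\ge k/d$. Let $f_t=(2g_t+g_{t-1})/\sqrt5$, with $g_t$ i.i.d. standard normal. This process is 1-dependent, its spectral density lies in $[1/5,9/5]$, and $\Gamma_1=2/5$.

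Put $\sigma^2=\epsilon/2$ and $a^2=1/\{40\max(m,T)\}$. For $\theta\in\{-a,a\}^m$, take

$$A=\sigma^{-1}e_1\otimes\cdots\otimes e_1,\qquad L_1=\sigma^{-1}\begin{pmatrix}(1+\sigma^2)\theta'\\ I_m\\0\end{pmatrix},\qquad L_j=[e_1,0]\quad(j\ge2).$$

All but $m+1$ entries of $y_t$ are independent noise. After multiplication by $\sigma$, the remaining entries can be written as

$$x_t\sim N\big(0,(1+\sigma^2)I_m\big),\qquad z_t=f_t+\theta'x_t+\omega_t.$$

Here $x_t$ and $\omega_t$ are white, and are independent of each other and of the factor. The variance of $\omega_t$ is $v=\sigma^2\{1+(1+\sigma^2)ma^2\}$, which lies in $[\sigma^2,2\sigma^2]$ and does not depend on $\theta$. So $\ell^*=v/(1+v)\in[\epsilon/4,\epsilon]$.

The conditional mean of $f_t$ given $y_t$ is $\pi_\theta=(z_t-\theta'x_t)/(1+v)$. The excess loss of a denoiser is therefore

$$\Delta_\theta(\varphi)=\min_HE_\theta(\pi_\theta-H\varphi)^2.$$

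We show that one denoiser cannot suit two distant parameters $\theta$ and $\vartheta$. Exchanging them if necessary, suppose the minimizing scalars are $H$ and $\alpha H$, with $|\alpha|\le1$. Let $\kappa$ be the minimum of the two laws of $y_t$. Their Kullback–Leibler divergence is at most $\|\theta-\vartheta\|^2\le1/10$, so $\kappa$ has mass at least $1/2$ by Pinsker's inequality. By the triangle inequality,

$$\|\pi_\vartheta-\alpha\pi_\theta\|_{L^2(\kappa)}\le\Delta_\theta(\varphi)^{1/2}+\Delta_\vartheta(\varphi)^{1/2}.$$

Under $\theta$, the variable $\pi_\vartheta-\alpha\pi_\theta$ is centered Gaussian with variance at least $\|\theta-\vartheta\|^2/4$. Its absolute value is below $0.3$ standard deviations with probability less than $1/4$. It therefore exceeds that level on a set of $\kappa$-measure at least $1/4$. Hence

$$\Delta_\theta(\varphi)+\Delta_\vartheta(\varphi)\ge c\|\theta-\vartheta\|^2.$$

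Let $\hat\theta$ minimize $\vartheta\mapsto\Delta_\vartheta(\hat\varphi)$ over the cube. Then $\Delta_\theta(\hat\varphi)\ge c\|\hat\theta-\theta\|^2/2$.

Given $x_1,\dots,x_T$, the vector $(z_1,\dots,z_T)$ is Gaussian, with a covariance that is free of $\theta$ and at least $I/5$. For neighboring vertices of the cube, the laws of the sample thus have divergence at most $20Ta^2\le1/2$, and total variation distance at most $1/2$.

We finish with Assouad's argument. Under the uniform prior on the cube, each coordinate of $\hat\theta$ is wrong with probability at least $1/4$. So for some $\theta$,

$$E_\theta\|\hat\theta-\theta\|^2\ge ma^2=\tfrac1{40}\min(1,m/T).$$

Since $m\ge k/d$, the theorem follows. $\square$

## References

Anderson, W. N. and Duffin, R. J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26, 576–594.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* 64, 355–365.

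Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117, 94–116.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6, 899–929.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64, 105–123.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.

Gao, Z. and Tsay, R. S. (2022). Modeling high-dimensional time series: a factor model with dynamically dependent factors and diverging eigenvalues. *J. Amer. Statist. Assoc.* 117, 1398–1414.

Gao, Z. and Tsay, R. S. (2023). Denoising and multilinear projected-estimation of high-dimensional matrix-variate factor time series. arXiv:2309.02674.

Greenewald, K., Zelnio, E. and Hero, A. O. (2016). Robust SAR STAP via Kronecker decomposition. arXiv:1605.01790.

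Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52. arXiv:2006.02611.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 901–918.

Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. arXiv:2402.10032.

Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. arXiv:1302.2686.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 167–178.

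Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Wouters, B. and Diks, C. (2026). Model-agnostic noise reduction for high-dimensional time series data. arXiv:2609.27614.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229, 201–217.
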